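# Tracing the Source of a Diffusion with $\Theta(\log^3 n)$ Local Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a diffusion must be inspected in order to locate its source. An investigator starts at one infected vertex of an unknown network. She may repeatedly ask a vertex she has seen for its neighbors and for which of them are infected, but she never learns infection times. On every bounded-degree tree of minimum degree three, regular or not, we show that $O(\log^3 n)$ queries yield a $1-\epsilon$ confidence set of size $\exp(O(\sqrt{\log(1/\epsilon)}))$, where $n$ is the number of infected vertices. This size is optimal on regular trees even if the whole snapshot is available. The number of queries is optimal too: on a regular tree, $c\log^3 n$ queries cannot confine the source to a set of size $n^c$. Finally, $O(\log^3 N)$ queries yield confidence sets of bounded size on $N$-vertex random graphs with prescribed degrees, after a positive fraction of the vertices has been infected.

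## 1 Introduction

An outbreak of a disease or a rumor is usually noticed far from where it began. By then the infected population may be very large, and its contacts can only be discovered one individual at a time. It is therefore natural to ask whether the origin can be found by examining a very small part of the outbreak.

The statistical theory of source detection mostly assumes that the entire infected set is visible. Shah and Zaman [16] identified the maximum likelihood estimator on regular trees. Building on work of Bubeck et al. [6] for random growing trees, Khim and Loh [12] proved that regular trees admit confidence sets whose size does not depend on the number $n$ of infected vertices. Crane and Xu [8] showed that ranking by likelihood is optimal, and Addario-Berry et al. [1] determined the optimal size to be $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$. Dawkins et al. [9] constructed valid confidence sets on general graphs. All of these methods read the whole snapshot.

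Khim and Loh closed their paper with two questions. The first asks for confidence sets on inhomogeneous trees and graphs, where they showed that subtree-based estimators can fail. The second asks for a fast local algorithm, in the sense of Brautbar and Kearns [5]. For preferential attachment graphs, such algorithms were found by Borgs et al. [4] and Frieze and Pegden [11]. There the degree of a vertex indicates its age, and the root is assumed to be recognizable. Adaptive source detection has also been studied when queries reveal infection times [14, 15]. A snapshot of a diffusion offers none of these signals: in the interior of the infected set, every nearby vertex is simply infected.

We answer the second question with matching bounds: the query complexity is $\Theta(\log^3 n)$. The algorithm needs no symmetry, no prior knowledge of the network, and no ability to recognize the source. It therefore also addresses the first question, for all trees with degrees between $3$ and $\Delta$ and for random graphs with such degrees.

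Section 2 describes the query model and the estimators. Section 3 states the results for trees, and Section 4 treats graphs with cycles. The proofs are in Section 5, with supporting lemmas deferred to the appendices. Section 6 lists open problems.

## 2 Background and Estimators

Let $\mathcal G$ be a graph with all degrees in $[3,\Delta]$, and let $s$ be the source. Give the edges independent exponential weights of rate one. Let $\rho(u,v)$ be the smallest weight of a path from $u$ to $v$. The infection time of $v$ is $\tau(v)=\rho(s,v)$, and the infected set at time $t$ is $A_t=\{v:\tau(v)\le t\}$. Let $t_n$ be the first time at which $|A_t|=n$, and put $T_n=A_{t_n}$. On a tree, $\{T_n\}$ is the diffusion studied in [12]. In a snapshot at time $t$, the *age* of $v$ is
$$\alpha(v)=t-\tau(v),$$
so $v$ is infected exactly when $\alpha(v)\ge0$.

A *local algorithm* initially knows one infected vertex $o$. A *query* at a discovered vertex returns its neighbors and says which are infected. Vertex names carry no information: each vertex lists its neighbors in an independent uniformly random order, fixed in advance. We identify a vertex with the non-backtracking walk from $o$ that reaches it. The algorithm thus works on a tree rooted at $o$ in which every vertex has between $2$ and $\Delta$ children. Edges are directed away from $o$, and $f^-$ denotes the tail of an edge $f$. Constants $c,C>0$ depend only on $\Delta$ unless stated otherwise.

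**The broom estimator.** Fix $m=2^J\ge32$. The *broom* of a directed edge $f$ is a subtree of depth $m$ rooted at $f^-$, whose only edge at the root is $f$. A vertex at depth $1\le i<m$ keeps its first two children if $i\in\{1,4,9,\dots,J^2\}$, and its first child otherwise. The broom has $m$ root-to-leaf *rays*. The *length* of a ray $x_0,\dots,x_m$ is the largest $L$ such that $x_0,\dots,x_L$ are all infected, or $0$ if $x_0$ is healthy. Define
$$b(f)=\text{the average length of the rays in the broom of } f.$$
Computing $b(f)$ takes at most $m^2$ queries. If $f$ points away from $s$, then $b(f)$ estimates $\alpha(f^-)$. Averaging along a flow of bounded energy, as we do here, is a familiar device in reconstruction on trees [10].

Let $E_r(v)$ be the set of edges whose tail is a descendant of $v$ at distance $r$ from $v$. At most one of them points toward $s$. To neutralize that edge, we set
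$$a_r(v)=\text{the second largest of the values } b(f),\quad f\in E_r(v).$$

**The search.** Let $\mu=(2e\Delta)^4$ and $k=\lceil32\mu\rceil$; we make no attempt to optimize constants. The *priority* of $v$ is
$$\pi(v)=a_k(v)+\operatorname{depth}(v)/\mu .$$
The search keeps a queue, initially $\{o\}$. At each step it *expands* the queued vertex of highest priority, removing it and inserting its infected children. Ties are broken by a fixed rule. After $\Gamma m$ steps, or when the queue is empty, it lists the expanded vertices in decreasing order of priority. Here $\Gamma$ is a constant to be chosen. The search makes at most $C\Gamma m^3$ queries. The greedy rule resembles that of Borgs et al. [4], with priorities in place of degrees.

## 3 Main Results

The exponent three has a simple explanation. A ray has length of order $\log n$ and fluctuates by $\sqrt{\log n}$. Measuring one age to constant accuracy therefore takes $\log n$ rays, or $\log^2n$ queries. Neighboring ages differ by a constant, so a new measurement is needed at each of the roughly $\log n$ steps back to the source.

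### 3.1 Upper Bound

**Theorem 1.** *For each $\Delta\ge3$ there is a constant $C$ with the following property. For every $\epsilon\in(0,1/2)$, there is a local algorithm, given only $n$, $\Delta$ and $\epsilon$, that makes at most $(C+o(1))\log^3n$ queries to $T_n$ and returns a set $H$ with*
$$|H|\le\exp\big(C\sqrt{\log(1/\epsilon)}\big),$$
*such that:*

*(a) With the supremum over all trees with degrees in $[3,\Delta]$ and all vertices $s$ and $o$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal G,s,o}\ \mathbb P\{o\in T_n,\ s\notin H\}\le\epsilon .$$

*(b) If $\mathcal G$ is a regular tree and $o$ is a uniformly random vertex of $T_n$, then $\limsup_n\mathbb P\{s\notin H\}\le\epsilon$.*

The proof is in Section 5.1. Part (a) includes the asymmetric tree on which the estimators of [12] fail. By [1], the bound on $|H|$ cannot be improved beyond the value of $C$.

### 3.2 Lower Bound

In the next theorem the algorithm may be randomized, may know $d$ and $n$, and may output vertices it has never seen. It is also credited with success if it merely discovers the source.

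**Theorem 2.** *Let $\mathcal G$ be the $d$-regular tree with $d\ge3$, and let $o$ be a uniformly random vertex of $T_n$. For every $\gamma>0$ there is $c=c(d,\gamma)>0$ such that any local algorithm that makes at most $c\log^3n$ queries and returns a set with $|H|\le n^c$ satisfies*
$$\limsup_{n\to\infty}\mathbb P\{s\in H\text{ or } s\text{ is discovered}\}\le\gamma .$$

The proof is in Section 5.2. Together, the two theorems show that as the budget passes from $c\log^3n$ to $C\log^3n$, the smallest attainable confidence set shrinks from polynomial size to bounded size.

## 4 Graphs with Cycles

Let $\mathcal G_N$ be a uniformly random simple graph with degrees $d_1,\dots,d_N\in[3,\Delta]$, and put
$$\lambda=\frac{\sum_i d_i(d_i-2)}{\sum_i d_i}.$$
When the degree distribution converges, the passage time between two random vertices is $\lambda^{-1}\log N+O_{\mathbb P}(1)$ [2]. Hence $t=\lambda^{-1}\log N+O(1)$ is the window in which the infection reaches the bulk of the population. In this window a ray may run into vertices that were infected along unrelated routes. The search nevertheless succeeds.

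**Theorem 3.** *For every $\Delta\ge3$, $x_0>0$ and $\epsilon>0$, there are constants $C,K$ and a local algorithm with the following property. It makes at most $C\log^3N$ queries and returns a set with $|H|\le K$. Uniformly over the degree sequence, over vertices $s\ne o$, and over times with $|t-\lambda^{-1}\log N|\le x_0$,*
$$\limsup_{N\to\infty}\mathbb P\{o\in A_t,\ s\notin H\}\le\epsilon .$$

The algorithm is given only $N,\Delta,x_0,\epsilon$. The proof is in Section 5.3.

## 5 Proofs of Theorems

### 5.1 Proof of Theorem 1

We condition throughout on the orderings of neighbors. The first lemma, proved in Appendix A.1, controls the broom estimator at all times simultaneously.

**Lemma 1.** *Let $f$ be an edge of a tree, directed away from $s$. There are variables $X_f^\pm\ge0$, determined by the weights of $f$ and the edges beyond it, such that for all $t\le m/4$,*
$$\alpha(f^-)-X_f^-\le b(f)\le\max\{\alpha(f^-),0\}+X_f^+ .$$
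*They satisfy $\mathbb P\{X_f^+>x\}\le e^{-x^2/16}$ and $\mathbb P\{X_f^->x\}\le10e^{-x/4}$ for $x\ge0$.*

Call the path $o=u_0,u_1,\dots,u_D=s$ the *trail*. Every edge off the trail points away from $s$. The *side* $S_i$ is the component of $u_i$ after the trail edges are deleted. Put $\ell_i=\alpha(u_i)+i/\mu$. Since ages increase along the trail,
$$\mu(\ell_j-\ell_i)\ge j-i\qquad\text{for } i\le j. \tag{1}$$

With Theorem 3 in mind, we allow the search to use perturbed values $\tilde b$. These may be arbitrary on trail edges, and must satisfy
$$b(f)\le\tilde b(f)\le b(f)+B\qquad\text{for all } f\text{ off the trail}. \tag{2}$$
The next lemma is proved in Appendix A.2.

**Lemma 2.** *There are nonnegative variables $y_v$ and $Z_j$, determined by the weights off the trail, with the following properties. If $o$ is infected, $t\le m/4$, and (2) holds, then*

1. *$\pi(u_j)\ge\ell_j-Z_j$;*
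2. *$e^{\mu\pi(v)}\le e^{\mu(\ell_i+B)}y_v$ for infected $v\in S_i\setminus\{u_i\}$;*
3. *$e^{\mu\pi(v)}\le e^{\mu(\ell_D+B)-(D-i)}y_v$ for infected $v\in S_i$.*

*Let $Y_i(r)$ be the sum of $y_v$ over the $v\in S_i$ at distance at least $r$ from $u_i$. Then $\|Y_i(r)\|_4\le C2^{-r}$, and the variables $Y_i(1)$ are independent. Moreover, $\mathbb P\{Z_j>z\}\le Ce^{-z/4}$ for all $j$. For $j\le D-k$, the variable $Z_j$ depends only on $S_j,\dots,S_{j+k}$, and $\mathbb Ee^{4\mu Z_j}\le C$.*

We deduce that the search reaches the source and ranks it highly, whatever the weights on the trail may be.

**Lemma 3.** *For each $B$ there is $\Gamma=\Gamma(\Delta,B)$ such that the following holds for $D\le m$. There are an event $\mathcal E_o$ of probability $1-o(1)$ as $m\to\infty$ and a tight variable $\mathsf R$, both determined by the weights off the trail. On $\mathcal E_o$, if $o$ is infected, $t\le m/4$, and (2) holds, then $s$ is among the first $\mathsf R$ vertices listed by the search. The estimates are uniform in the tree, $s$ and $o$.*

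*Proof.* Until $s$ is expanded, the queue contains one trail vertex $u_j$, and its other members lie in sides $S_i$ with $i<j$. If such a member $v$ is expanded, then $\pi(v)\ge\pi(u_j)$. By (1) and Lemma 2, this gives $e^{\mu(B+Z_j)-(j-i)}y_v\ge1$. So the number of off-trail expansions before $s$ is at most
$$e^{\mu B}\sum_{i<j\le D}e^{-(j-i)}e^{\mu Z_j}Y_i(1).$$
The terms with $j>D-k$ have a tight sum. The other terms add up to at most
$$\sum_iY_i(1)^2+\sum_{j\le D-k}e^{2\mu Z_j}.$$
Each of these two sums has mean and variance at most $Cm$, because its summands have bounded second moments and finite range of dependence. By Chebyshev's inequality, for a suitable $\Gamma$ the source is expanded within $\Gamma m$ steps with probability $1-o(1)$.

By parts 1 and 3 of Lemma 2, the number of infected $v$ with $\pi(v)\ge\pi(s)$ is at most
$$\mathsf R=e^{\mu(B+Z_D)}\sum_ie^{-(D-i)}Y_i(0),$$
which is tight. ∎

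Lemma 3 already gives confidence sets of bounded size. To reach the optimal size, we re-rank a few candidates using a larger radius $p$. The following lemma is proved in Appendix A.3.

**Lemma 4.** *Let $p\ge2$ be an integer. There is an event of probability at least $1-Ce^{-p^2}$, not depending on $o$, on which the following holds for every $o$ and every $t\in(t_p+Cp,\,m/4]$. If $u^*$ is the vertex of $T_p$ nearest to $o$, then at most $e^{Cp}$ vertices $v$ satisfy $a_p(v)\ge a_p(u^*)$.*

Let $m\ge32$ be the least power of two exceeding $12\Delta\log n$. Let $p\ge2$ be the least integer with $Ce^{-p^2}\le\epsilon$. The algorithm has three steps.

1. Run the search with $\Gamma=\Gamma(\Delta,0)$, and retain the first $\lceil\sqrt m\rceil$ listed vertices.
2. Among these vertices and their ancestors within distance $p$, keep the $\lceil e^{Cp}\rceil$ with the largest values of $a_p$.
3. Output the kept vertices and their descendants within distance $p$.

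Steps 2 and 3 cost $O_\epsilon(m^{5/2})$ queries, and $|H|\le\lceil e^{Cp}\rceil\Delta^{p+1}$. This gives the stated bounds on cost and size.

When $i$ vertices are infected, the total infection rate lies between $i+2$ and $\Delta i$. Hence $t_p+Cp<t_n\le2\log n\le m/4$ with probability $1-o(1)$. The probability that a vertex at distance $m$ from $s$ is infected by time $2\log n$ is at most $(2\Delta\log n)^m/m!=o(1)$. We may therefore assume $D\le m$.

Suppose that $o\in T_n$, that $\mathcal E_o$ holds with $\mathsf R\le\sqrt m$, and that the event of Lemma 4 holds. Then $s$ survives step 1. The vertex $u^*$ lies on the trail within distance $p$ of $s$, so it survives step 2. Hence $s\in H$, which proves (a).

For (b), let $t^+=(\log n)/(d-2)+x$. The time $t_n$ is a sum of independent exponentials of rates $(d-2)i+2$, so $\mathbb P\{t_n>t^+\}\le C/x^2$. Also $\mathbb E|A_{t^+}|=O_x(n)$. The event $\mathcal B_o=\mathcal E_o^c\cup\{\mathsf R>\sqrt m\}$ is independent of $\tau(o)$. Summing over $o$ within distance $m$ of $s$,
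$$\frac1n\sum_o\mathbb P\{o\in T_n,\ t_n\le t^+,\ \mathcal B_o\}\le\frac1n\sum_o\mathbb P\{\tau(o)\le t^+\}\,\mathbb P(\mathcal B_o)=o(1).$$
The other events used above do not depend on $o$. Letting $x\to\infty$ proves (b). ∎

### 5.2 Proof of Theorem 2

Put $t=(\log n)/(d-2)$ and $h=\lfloor t/8\rfloor$. We first run the algorithm on $A_t$, from a fixed vertex $o$ at distance $D\ge h$ from $s$, and condition on $o\in A_t$. We may assume that the algorithm respects its two budgets whatever answers it receives. Because neighbors are listed in random order, the trail appears from $o$ as a uniform non-backtracking path of length $D$, independent of the sequence of weights along it.

Let $\mathcal T_j$ consist of $u_j$ and its descendants. The key lemma, proved in Appendix B.1, says that $o(t^2)$ queries in $\mathcal T_j$ reveal almost nothing about how the trail continues.

**Lemma 5.** *Let $D-h\le j\le D$ and $q\ge1$. Let $\mathcal O$ be the record of the run, including its internal randomness, stopped just after its $q$th query in $\mathcal T_j$ if there is one. The law of $(\mathcal O,u_j,s)$ is within total variation distance $C\sqrt q/t+o(1)$ of a law under which, given $\mathcal O$ and $u_j$, the source is uniform among the depth-$D$ vertices of $\mathcal T_j$. The estimate is uniform in $D$, $j$ and the algorithm.*

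Fix a large integer $\kappa$ and a small $c_1>0$. Set
$$q=\lfloor c_1t^2\rfloor,\qquad I=\lfloor h/(2\kappa)\rfloor,\qquad j_r=D-h+r\kappa\quad(0\le r\le I).$$
Let $\eta=C\sqrt{c_1}+o(1)$ be the error in Lemma 5. Call $r<I$ *lucky* if the run makes at least $q$ queries in $\mathcal T_{j_r}$ and more than half of the first $q$ of them lie in $\mathcal T_{j_{r+1}}$. At most one subtree rooted $\kappa$ levels below $u_{j_r}$ can contain more than half of these queries. Lemma 5 therefore gives
$$\mathbb P\{r\text{ is lucky}\}\le2^{-\kappa}+\eta .$$

Choose $c$ so small that the budget $Q=c\log^3n$ is less than $qI/4$ and that $n^c2^{-h/2}\to0$. There are two cases.

Suppose first that the run makes $q$ queries in $\mathcal T_{j_I}$. Then it does so in every $\mathcal T_{j_r}$. If $r$ is not lucky, at least $q/2$ queries elapse between the $q$th query in $\mathcal T_{j_r}$ and the $q$th query in $\mathcal T_{j_{r+1}}$. Since $Q<qI/4$, more than half of the indices are lucky. By Markov's inequality, this case has probability at most $2(2^{-\kappa}+\eta)$.

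Otherwise, the stopped run for $j=j_I$ is the whole run. It discovers or outputs at most $dQ+1+n^c$ vertices. By Lemma 5, success in this case has probability at most $(dQ+1+n^c)2^{-h/2}+\eta$. Altogether,
$$\mathbb P\{\text{success on }A_t\mid o\in A_t\}\le2^{1-\kappa}+C\sqrt{c_1}+o(1). \tag{3}$$

The next lemma, proved in Appendix B.2, transfers this bound to $T_n$.

**Lemma 6.** *For any component $\mathcal C$ of $\mathcal G\setminus\{s\}$ and any $F\subseteq\mathcal C$,*
$$\mathbb P\{T_n\cap\mathcal C=F\}\le C\,\mathbb P\{A_t\cap\mathcal C=F\}.$$

Discovering $s$ counts as success, so success depends on the snapshot only through the component containing $o$. Only $o(n)$ vertices lie within distance $h$ of $s$, and $\mathbb E|A_t|\le3n$. By Lemma 6 and (3),
$$\frac1n\sum_o\mathbb P\{o\in T_n,\ \text{success from } o\}\le C\big(2^{-\kappa}+\sqrt{c_1}\big)+o(1).$$
Choosing $\kappa$ and $c_1$ in terms of $\gamma$ completes the proof. ∎

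### 5.3 Proof of Theorem 3

In this section and in Appendix C, constants may also depend on $x_0$. We use the configuration model, in which half-edges are paired uniformly. For bounded degrees it is simple with probability bounded away from zero, and it is uniform given simplicity [3]. It thus suffices to prove the theorem for this model.

Let $m$ be the least power of two exceeding $12\Delta\log N$, so that $t\le2\log N\le m/4$ for large $N$. Cycles strongly affect the vertices of small age, so we start the search some distance from $o$. For each vertex $w$ at depth $R$ in the tree of non-backtracking walks, the algorithm runs the search on the descendants of $w$ and outputs the first $K_0$ listed vertices. The constants $\Gamma$, $K_0$ and $R$ are chosen below.

A *route* is a self-avoiding path $o=u_0,\dots,u_D=s$ with $D\le m$, specified by its half-edges. It is *open* if it is present and has weight at most $t$. Put $c_0=1/(2e\Delta)$. An open route is *regular* if its first $i$ edges have total weight at least $c_0i$ for every $i\in[R,D]$. The following lemma is proved in Appendix C.1.

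**Lemma 7.** *Outside an event of probability $o(1)$, if $o\in A_t$ then its infection path is an open route with $D\ge c\log N$. The expected number of open routes is at most $C$, and that of irregular open routes is at most $C2^{-R}$. The event*
$$\mathcal M=\{|A_u|\le MNe^{-(t-u)/2}\text{ for all }u\in[0,t]\}$$
*has probability at least $1-C/M$.*

Fix $M$ large. Condition on a regular open route $P$ with $D\ge c\log N$, and on its weights. The remaining half-edges are then uniformly paired and carry fresh weights. By Lemma 7, it suffices to make the following conditional probability uniformly small:
$$\mathbb P\{P\text{ is the infection path},\ \mathcal M,\ \text{the search from }u_R\text{ does not output }s\}. \tag{4}$$
We write $\delta_R$ for any quantity with $\lim_{R\to\infty}\limsup_{N\to\infty}\delta_R=0$.

Let $\mathcal T$ be the tree of descendants of $u_R$, with trail $u_R,\dots,u_D$ and sides $S_i$. Put $r_i=\lceil\log^3i\rceil$. A *core vertex* is a vertex of some $S_i$ within distance $r_i$ of $u_i$. A *core edge* is an edge of some $S_i$ whose tail is within distance $r_i+k$ of $u_i$. Priorities of core vertices involve only core edges and trail edges.

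The route, the core edges and their brooms contain $N^{o(1)}$ vertices in total. Exposing them one pairing at a time shows that, with probability $1-o(1)$, no vertex of the graph is met twice. On this event, give these edges of $\mathcal T$ their weights from the graph, and give all other edges of $\mathcal T$ fresh weights. Given the graph, the off-trail weights on $\mathcal T$ are then independent exponentials.

Let $\alpha$ and $b$ refer to the diffusion on $\mathcal T$, and let $b^*$ be the values measured in the graph. Additional edges can only speed up the infection, so $b^*\ge b$ on core edges. The reverse bound is proved in Appendix C.2.

**Lemma 8.** *There is $B=B(M,\Delta)$ such that the following holds outside an event of conditional probability $\delta_R$. Every core vertex is infected in $\mathcal T$. If $P$ is the infection path and $\mathcal M$ holds, then $b^*\le b+B$ on all core edges.*

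Consider the search on $\mathcal T$ that uses $\tilde b=b^*$ on core and trail edges, and $\tilde b=b$ elsewhere. It satisfies (2). Take $\Gamma=\Gamma(\Delta,B)$. By Lemma 3, it lists $s$ among its first $K_0$ vertices, except with probability $\mathbb P\{\mathsf R>K_0\}+o(1)$. It coincides with the real search provided it never expands a vertex of any $S_i$ at distance $r_i$ or more from $u_i$. We now verify this condition.

Let $V$ be a complete binary subtree of depth $2J$ rooted at $s$. For large $N$ it consists of core vertices and has more than $\Gamma m$ of them. Hence the queue always contains a trail vertex or a vertex of $V$. The tail bounds of Lemmas 1 and 2 and a union bound show that, outside an event of probability $\delta_R$,
$$Z_j\le\log^2j\quad(R\le j\le D),\qquad \pi(v)\ge\ell_D-\log^2D\quad(v\in V).$$
For the second bound, choose two edges $f\in E_k(v)$ for each $v\in V$. For each, $\rho(s,f^-)+X_f^-$ exceeds $\log^2D$ with probability at most $Cm^Ce^{-(\log^2D)/4}$, and $m\le CD$.

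So if $v\in S_i\setminus\{u_i\}$ is expanded, then $\pi(v)\ge\ell_j-\log^2j$ for some $j\ge i$. For large $R$, the function $j-\mu\log^2j$ is increasing on $[R,\infty)$. By (1) and Lemma 2, we get $y_v\ge e^{-\mu(B+\log^2i)}$. The probability that this holds for some $i$ and some $v\in S_i$ at distance at least $r_i$ from $u_i$ is at most
$$\sum_{i\ge R}C2^{-r_i}e^{\mu(B+\log^2i)}=\delta_R.$$

Thus (4) is at most $\mathbb P\{\mathsf R>K_0\}+\delta_R$. Choosing $M$, then $K_0$, then $R$ sufficiently large proves the theorem. ∎

## 6 Conclusion and Future Directions

A confidence set for the source of a diffusion can be computed from $O(\log^3n)$ local queries, without knowledge of the network, and on regular trees no smaller order suffices.

Several questions remain. We do not know whether the transition between Theorems 1 and 2 occurs at a sharp constant multiple of $\log^3n$. We have not proved a lower bound matching Theorem 3, and we have treated uniformly random starting vertices on trees only in the regular case. It would also be useful to allow unbounded degrees and non-exponential delays, and to bring the constants into a practical range.

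## Appendix A: Supporting Lemmas for Theorem 1

### A.1 Proof of Lemma 1

Extend the broom to an infinite tree by keeping two children at every depth $i\ge m$. Let $\theta$ be the unit flow from $f^-$ that splits equally at each branching. Its energy is
$$\sum_g\theta(g)^2\le\sum_{j\ge0}(2j+1)2^{-j}+m2^{-J}+2^{-J}\le8 .$$

Run the infection from $f^-$ on this tree, and let $M_a$ be the sum of $\theta(g)$ over the edges $g$ crossed by time $a$. At each time, the edges leading from an infected to a healthy vertex carry total flow one, and each is crossed at rate one. Hence, for $\beta>-1$,
$$U_a=e^{-\beta a}\prod_{g\text{ crossed by time }a}(1+\beta\theta(g))$$
is a nonnegative local martingale with $U_0=1$. In particular, $\mathbb P\{\sup_aU_a\ge y\}\le1/y$.

For $\beta\ge0$, the inequality $\log(1+x)\ge x-x^2/2$ gives $\log U_a\ge\beta(M_a-a)-4\beta^2$. Taking $\beta=x/8$ shows that $X_f^+=\sup_a(M_a-a)$ has the stated tail.

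For $\beta=-1/2$, the inequality $\log(1-x)\ge-x-x^2$ on $[0,1/2]$ gives $\log U_a\ge(a-M_a)/2-2$. Therefore
$$\mathbb P\Big\{\sup_a(a-M_a)>x\Big\}\le e^{2-x/2}.$$

If $a=\alpha(f^-)\ge0$, then $b(f)=M_a-M'_a$, where $M'_a$ is the contribution of the edges below depth $m$. This contribution increases with $a$, and $a\le m/4$. The variable $M'_{m/4}$ is an average of variables distributed as $(\mathrm{Poisson}(m/4)-m)_+$. By Jensen's inequality,
$$\mathbb Ee^{M'_{m/4}}\le1+e^{(e-1)m/4-m}\le2 .$$
So $X_f^-=\sup_a(a-M_a)+M'_{m/4}$ satisfies $\mathbb P\{X_f^->x\}\le e^{2-x/4}+2e^{-x/2}\le10e^{-x/4}$. If $\alpha(f^-)<0$, then $b(f)=0$ and both inequalities are trivial. ∎

### A.2 Proof of Lemma 2

For $v\in S_i$, let $\xi_v$ be the maximum of $X_f^+$ over the off-trail edges $f\in E_k(v)$. Set
$$y_v=\exp\big(\mu\xi_v-\mu\rho(u_i,v)+\operatorname{dist}(u_i,v)\big).$$
If $v\ne u_i$ is infected, Lemma 1 gives $a_k(v)\le\alpha(v)+\xi_v+B$. This is part 2, and with (1) it gives part 3 for such $v$. If $v=u_i$, the second largest value is at most the largest off-trail value. Hence $a_k(u_i)\le\alpha(s)+\xi_v+B$, which completes part 3.

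The variable $\xi_v$ has a Gaussian tail and is independent of $\rho(u_i,v)$. For $v$ at distance $r$ from $u_i$, it follows that
$$\|y_v\|_4\le C\big(e(1+4\mu)^{-1/4}\big)^r\le C(2\Delta)^{-r}.$$
Minkowski's inequality gives the bound on $Y_i(r)$. The variable $Y_i(1)$ depends only on the weights in $S_i$, which gives independence.

Let $j\le D-k$. For each $i\in[j,j+k]$, choose an edge $f_i\in E_k(u_j)$ inside $S_i$, and put $V_i=\rho(u_i,f_i^-)+X^-_{f_i}$. Then $\tilde b(f_i)\ge\alpha(u_j)-V_i$. The $V_i$ are independent, with $\mathbb P\{V_i>z\}\le Ce^{-z/4}$. Let $Z_j$ be the second smallest of them. Then part 1 holds, and $\mathbb P\{Z_j>z\}\le Ce^{-kz/4}\le Ce^{-8\mu z}$.

For $j>D-k$, choose two edges of $E_k(u_j)$ inside $S_D$, and let $Z_j$ be the larger of the two values of $\rho(s,f^-)+X_f^-$. ∎

### A.3 Proof of Lemma 4

Condition on the process up to time $t_p$. By memorylessness, the residual weights of the edges leaving $T_p$, and all weights beyond them, are independent exponentials. For an edge $f$ pointing away from $s$, write $w_f=\tau(f^-)-t_p$. The broom of a directed edge does not depend on $o$.

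At least $p+2$ edges leave $T_p$; fix $p+2$ of them. For each $u\in T_p$, choose beyond each fixed edge an edge $f$ that points away from $s$ and has its tail at distance $p$ from $u$. For given $u$, the $p+2$ variables $w_f+X_f^-$ are independent. Each $w_f$ is a sum of at most $p$ exponentials. So for a suitable $C_1$, each variable exceeds $C_1p$ with probability at most $e^{-2p}$.

Hence, outside an event of probability $p\binom{p+2}2e^{-2p^2}$, for every $u$ at least three of these variables are at most $C_1p$. At most one edge leaving $T_p$ leads toward $o$. For $u=u^*$, two of the three edges therefore belong to $E_p(u^*)$, and
$$a_p(u^*)\ge t-t_p-C_1p>0 .$$

Suppose $a_p(v)\ge a_p(u^*)$. Then some off-trail edge $f\in E_p(v)$ has $b(f)\ge t-t_p-C_1p>0$. Its tail is infected, so Lemma 1 gives $X_f^+\ge w_f-C_1p$. The edge $f$ determines $v$, so it suffices to count such edges.

Let $C_2=32\Delta$. If $f^-$ is at distance $r\ge1$ from $T_p$, then $X_f^+$ is independent of $w_f$, and
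$$\mathbb P\{X_f^+>w_f/2+C_2p\}\le\mathbb Ee^{-(C_2^2p^2+C_2pw_f)/16}\le e^{-2p^2}(2\Delta)^{-r}.$$
There are at most $p\Delta^{r+1}$ such edges for each $r$. So outside an event of probability $p\Delta e^{-2p^2}$, every edge to be counted has $w_f\le C_3p$, where $C_3=2(C_1+C_2)$. Their number is then at most $\Delta|A_{t_p+C_3p}|$.

By comparison with a Yule process of rate $\Delta$, the variable $|A_{t_p+C_3p}|$ is dominated by a sum of $p$ geometric variables of mean $e^{\Delta C_3p}$. It exceeds $3p^3e^{\Delta C_3p}$ with probability at most $pe^{-2p^2}$. None of the three exceptional events depends on $o$. ∎

## Appendix B: Supporting Lemmas for Theorem 2

### B.1 Proof of Lemma 5

The idea is that an older subtree looks exactly like a younger one with slightly faster edges. We combine such a rescaling of weights, in the spirit of [7], with the standard change of measure for adaptive sampling [13].

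Write $\alpha_i=\alpha(u_i)$. The event $\{o\in A_t\}$ is decreasing in the trail weights. By Harris's inequality, conditioning on it can only lower the expectation of an increasing function of these weights. Hence
$$\mathbb P\{\alpha_j<3t/4\}=o(1),\qquad\mathbb E(\alpha_{j+l}-\alpha_j)^2\le l^2+l. \tag{5}$$

Define a *null snapshot* as follows. Outside $\mathcal T_j$, keep the true snapshot. On $\mathcal T_j$, draw fresh weights with passage times $\rho'$, and declare $v$ infected if $\rho'(u_j,v)\le\alpha_j$. Given $u_j$, the continuation of the trail is uniform and independent of the null snapshot, the fresh weights, and the sequence $(\alpha_i)$. The run on the null snapshot supplies the comparison law in the lemma.

Now condition on the internal randomness, the trail, the true weights outside $\mathcal T_j$, and both sets of weights along the trail. For $i\ge j$, put $\alpha_i'=\alpha_j-\rho'(u_j,u_i)$. By (5) and $h\le t/8$, with probability $1-o(1)$ all these numbers are at least $t/2$. Assume this.

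A vertex $v\in S_i$ is truly infected if and only if
$$(\alpha_i'/\alpha_i)\,\rho(u_i,v)\le\alpha_i'.$$
It is infected in the null snapshot if and only if $\rho'(u_i,v)\le\alpha_i'$. The two snapshots are thus the same function of independent exponential weights on the sides. On $S_i$, these weights have rate $1$ in the null snapshot and rate $\beta_i=\alpha_i/\alpha_i'\ge1$ in the true one. Moreover,
$$\mathrm{KL}\big(\mathrm{Exp}(1)\,\|\,\mathrm{Exp}(\beta_i)\big)=\beta_i-1-\log\beta_i\le\frac{(\beta_i-1)^2}2\le\frac{2(\alpha_i-\alpha_i')^2}{t^2}.$$

Enlarge the record by including, for each query at a vertex $v\in\mathcal T_j$, these weights on the side edges from $v$ to its children. The enlarged record determines all the answers. Let $i(v)$ be the index of the side containing $v$. By the chain rule, the divergence of the null record from the true record is at most the conditional null expectation of
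$$\frac{2d}{t^2}\sum_{v\in\mathcal T_j\text{ queried}}\big(\alpha_{i(v)}-\alpha'_{i(v)}\big)^2. \tag{6}$$

We now remove the conditioning. The null run is independent of the continuation of the trail, so each queried vertex has $i(v)=j+l$ with conditional probability at most $2^{-l}$. Let $G_l$ be the largest $\rho'$-distance from $u_j$ to a vertex $l$ levels below it. A union bound gives $\mathbb EG_l^2\le Cl^2$. By (5), the expectation of (6) is at most
$$\frac{2dq}{t^2}\sum_{l=0}^{D-j}2^{-l}\,\mathbb E(\alpha_{j+l}-\alpha_j+G_l)^2\le\frac{Cq}{t^2}.$$
Pinsker's and Jensen's inequalities finish the proof. ∎

### B.2 Proof of Lemma 6

On a regular tree, the total infection rate depends only on the number of infected vertices. Hence $A_t$, given $|A_t|=n$, has the law of $T_n$. The components of $\mathcal G\setminus\{s\}$ evolve independently, so
$$\mathbb P\{T_n\cap\mathcal C=F\}=\mathbb P\{A_t\cap\mathcal C=F\}\,\frac{\mathbb P\{|A_t\setminus\mathcal C|=n-|F|\}}{\mathbb P\{|A_t|=n\}}.$$

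Both $|A_t\setminus\mathcal C|-1$ and $|A_t|-1$ are linear birth processes. Their laws are negative binomial with success probability $e^{-(d-2)t}=1/n$, and with shapes $(d-1)/(d-2)$ and $r=d/(d-2)$ respectively. The first shape exceeds one, so the first variable is a geometric variable plus an independent variable. The numerator is therefore at most $1/n$. The denominator equals
$$\binom{n+r-2}{n-1}n^{-r}(1-1/n)^{n-1}\ge c/n .$$
This proves the lemma. ∎

## Appendix C: Supporting Lemmas for Theorem 3

### C.1 Proof of Lemma 7

Let $\nu=\lambda+1$ and $L=\sum_id_i$, so that $\sum_id_i(d_i-1)=\nu L$. Between two given vertices there are at most $\Delta^2(\nu L)^{D-1}$ possible self-avoiding paths of length $D$. For $D\le m$, each is present with probability at most $(L-2m)^{-D}\le2L^{-D}$. So the expected number present is at most $C\nu^D/N$. If $\gamma_D$ denotes a sum of $D$ independent exponentials, then
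$$\sum_{D\ge0}\nu^D\,\mathbb P\{\gamma_D\le u\}=1+\nu\int_0^ue^{\lambda x}\,dx\le Ce^{\lambda u}. \tag{7}$$

The expected number of routes with $D<c\log N$ is $o(1)$ for small $c$. The expected number of self-avoiding paths from $s$ with more than $m$ edges and weight at most $t$ is at most $\sum_{D>m}(\Delta t)^D/D!=o(1)$. This proves the first claim.

Since $e^{\lambda t}\le CN$, inequality (7) bounds the expected number of open routes by $C$. Apply (7) instead to the edges after the first $i$. The expected number of open routes that violate regularity at $i$ is then at most
$$C\nu^i\,\mathbb P\{\gamma_i\le c_0i\}\le C(e\nu c_0)^i\le C2^{-i},$$
and we sum over $i\ge R$.

Finally, summing over endpoints gives $\mathbb E|A_u|\le Ce^{\lambda u}$ for $u\le t$. As $\lambda\ge1$, for each integer $a\in[0,t]$ we have
$$\mathbb P\{|A_{t-a}|>MNe^{-(a+1)/2}\}\le Ce^{-a/2}/M .$$
A union bound and the monotonicity of $A_u$ give the bound on $\mathcal M$. ∎

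### C.2 Proof of Lemma 8

Constants here may depend on $M$, and $R$ is large. Index the core edges of $S_i$ by their sequences of child numbers. There are at most $\Delta^{r_i+k+2}$ indices. It therefore suffices to bound the failure probability for one core edge $f$ of $S_i$ by $C\exp(-ci^{1/6})$.

Expose only the set $\Sigma$ consisting of $P$, the segment from $u_i$ to $f^-$, and the broom of $f$. The event that a vertex is met twice has already been discarded, so we assume that $\Sigma$ is a tree. Below, $\rho$ denotes passage time within $\Sigma$.

Regularity gives $\alpha(u_i)\ge c_0i$. So outside an event of probability $Ce^{-ci}$, we have $a:=\alpha(f^-)\ge c_0i/2$. Every core vertex is the tail of a core edge, so this proves the first assertion. We condition on the weights of the segment and assume this bound on $a$.

**Step 1: outside infections are dominated by independent seeds.** Generate the rest of the graph together with the infection. Each unpaired half-edge of an infected vertex rings at rate one. It is then paired with a uniformly chosen other unpaired half-edge, whose owner becomes infected if it was healthy.

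A given unpaired half-edge of a healthy vertex is hit at rate at most one. If $|A_u|\le N/2$, more than $N$ half-edges are unpaired, and the rate is at most $\Delta|A_u|/N$. In either case, a healthy vertex of $\Sigma$ is infected from outside $\Sigma$ at rate at most $\Delta^2|A_u|/N$.

Attach to each $y\in\Sigma\setminus P$ a Poisson process of *seeds*, with intensity $\Delta^2Me^{-(t-u)/2}\,du$ on $(-\infty,t]$. These processes are independent of each other and of the weights on $\Sigma$. By thinning, we can arrange that on $\mathcal M$, every outside infection of such a vertex occurs at a seed.

A seed at $y$ at time $u$ *reaches* $x$ if $u+\rho(y,x)\le t$. Given the weights, the number of seeds at $y$ that reach $x$ is Poisson with mean $\Lambda e^{-\rho(y,x)/2}$, where $\Lambda=2\Delta^2M$. If $P$ is the infection path, the infection times along $P$ are those of the tree. On $\mathcal M$, each infected vertex of the broom is then either infected in the tree or reached by a seed.

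Fix a ray $x_0,\dots,x_m$, and let $L$ be its length in the tree diffusion. Let $W$ be the number of consecutive vertices $x_{L+1},x_{L+2},\dots$ that are reached by seeds, with $W=0$ if $L=m$. On the event just described, $b^*(f)-b(f)$ is at most the average of $W$ over the rays. We bound this average using only the seeds and the weights of the broom.

**Step 2: moments of $W$.** A broom has at most $(r+1)2^{\sqrt r+1}$ vertices at distance $r$ from any one of its vertices $x$. Also $\mathbb Ee^{-\rho(x,y)/2}=(2/3)^{\operatorname{dist}(x,y)}$. Summing over the broom,
$$\sum_{y:\ \operatorname{dist}(x,y)\ge r}\mathbb Ee^{-\rho(x,y)/2}\le C(3/4)^r. \tag{8}$$

Suppose $L<m$. Call $y\in\Sigma\setminus P$ *ahead* if it is $x_{L+1}$ or a descendant of it, and *behind* otherwise. If $y$ is behind and joins the ray at $x_j$, then $\rho(y,x_{L+1})\ge\rho(y,x_j)+\alpha(x_j)$, because $x_{L+1}$ is healthy in the tree. The infection times along the ray form a Poisson process of rate one, independent of the weights off the ray. Hence
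$$\mathbb E\sum_{y\text{ behind}}e^{-\rho(y,x_{L+1})/2}\le(r_i+k+1)e^{-a/2}+C\int_0^ae^{-x/2}\,dx\le C, \tag{9}$$
where the sum is zero if $L=m$.

Given $L$, the weights ahead are fresh. If $W>2q^2$ for an integer $q\ge1$, then all the vertices $z_l=x_{L+1+2lq}$ with $1\le l\le q$ exist and are reached. By (8) and (9), the probability that one of them is reached by a seed at distance at least $q$ is at most $Cq(3/4)^q$.

The events that no seed at distance less than $q$ reaches $z_l$ involve disjoint sets of vertices and edges ahead. They are thus independent given $L$. By Jensen's inequality and (8), each has probability at least $e^{-C\Lambda}$. Therefore $\mathbb P\{W>2q^2\}\le Ce^{-cq}$, which gives
$$\|W\|_q\le Cq^2\qquad(q\ge1). \tag{10}$$

**Step 3: averaging over rays.** Let $g=\lfloor a/2\rfloor$. Define $W'\le W$ in the same way as $W$, but using only the seeds at $x_g$ and its descendants. Set $W'=0$ if $x_g$ is healthy in the tree. The argument of Step 2, started from $x_g$, gives (10) for $W'$ conditionally on the weights down to depth $g$.

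We have $\mathbb P\{\alpha(x_g)<a/4\}\le Ce^{-ca}$. When $\alpha(x_g)\ge a/4$, the event $W\ne W'$ requires that an excluded seed reach $x_{L+1}$. Its vertex $y$ satisfies $\rho(y,x_{L+1})\ge\rho(y,x_g)+a/4$. By (8), the expected number of such seeds is at most $C(r_i+k+1)e^{-a/8}$. Hence $\mathbb P\{W\ne W'\}\le Ce^{-ca}$. By (10) and the Cauchy–Schwarz and Markov inequalities, the average of $W-W'$ over the rays exceeds $1$ with probability at most $Ce^{-ca}$.

Group the rays by their vertex at depth $g$. The groups have equal size, and since $a\le m$, there are at least $\min\{2^{\sqrt g-1},m\}\ge ca$ of them. Given the weights down to depth $g$, the group averages of $W'$ are independent and satisfy (10).

By the Marcinkiewicz–Zygmund inequality, the average of $W'$ differs from its conditional mean by at most $C\sqrt{q/a}\,q^2$ in $L^q$, for $q\ge2$. For $q=a^{1/6}$ and large $a$, this is at most $1/e$. So the deviation exceeds $1$ with probability at most $\exp(-a^{1/6})$.

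The conditional mean is at most a constant $C_4=C_4(M,\Delta)$. With $B=C_4+2$, the failure probability for $f$ is at most $C\exp(-ci^{1/6})$, as required. ∎
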